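\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks[3]

\title{Secure Repair against Active Adversaries\\ in Asynchronous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage system holds the $n$ shares of a secret sharing scheme and must rebuild a lost share, without a trusted dealer, while $z\ge 1$ nodes collude. Huang and Bruck solved this problem for nodes that follow the protocol and asked about nodes that do not. We answer their question for an asynchronous network of private links, in which $b$ of the colluding nodes act arbitrarily and only $d$ honest helpers are guaranteed to respond. First, a linear scheme can be securely repaired if and only if any $d-b$ shares determine the others, which is the condition that a trusted dealer would need. Two rounds then suffice, with no error, no leakage and no broadcast. For Shamir's scheme the protocol runs in polynomial time and tolerates $z$ active nodes when $n=3z+2$. Second, for rate-optimal schemes whose message is as long as $k$ shares, and for all $d\ge k+z+b$, we prove that the least bandwidth per repaired symbol, in the limit of large fields, long shares and vanishing error, is exactly
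\[
\frac{d\,(2d+1-k-z)}{(d+1-k-z)(d+1-z)} .
\]
The lower bound allows nonlinear schemes and any number of rounds. The value does not depend on $b$, and for $b=0$ it closes the factor-of-two gap left by Huang and Bruck. Third, the small error can be essential. For $k=1$, $b=z$ and $d=2z+1$ the value above is less than $6$, whereas zero-error repair needs $\Omega(z^2)$ symbols per repaired symbol over any field of size at least $2n$.
\end{abstract}

\section{Introduction}
An $(n,k,r,z)$ secret sharing scheme spreads a message over $n$ storage nodes so that it survives the loss of $r$ shares and is hidden from any $z$ nodes. The message is as long as $k$ shares, and the scheme is rate-optimal if $k=n-r-z$. When a node fails, the other nodes, called helpers, have to restore its share. They cannot simply send it their own shares, since that would disclose the message.

Huang and Bruck \cite{HB17} observed that this difficulty disappears once the helpers may talk to each other. Using the resharing technique of \cite{BGW88,CCD88,FY92}, they gave a two-round protocol that securely repairs every linear scheme, and for rate-optimal schemes they gave bounds on the bandwidth that differ by a factor of about two. Their protocol relies on every participant. One false symbol changes the repaired share without being noticed, and one silent participant halts the repair. They posed repair in the presence of active adversaries as an open problem.

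The usual defenses are costly. Regenerating codes \cite{Dim10} can correct false repair data \cite{PRR11,RSRK12}, but they lose rate when that data must also be kept from disclosing the message. Share recovery in proactive secret sharing uses a synchronous broadcast channel, together with computational commitments \cite{HJKY95} or enlarged shares \cite{DS02}. The asynchronous recovery protocol of \cite{Basu19} is computationally secure. General multi-party computation first makes every helper share its input verifiably. With perfect security and $3z<n\le 4z$, that step alone takes three rounds with broadcast \cite{GIKR01}, and in an asynchronous network general computation with perfect security requires $n>4z$ \cite{BCG93,BKR94}.

We show that repair needs neither verifiable sharing nor agreement. The helpers reshare their data without checking it, so that the subshares form an array with a row for each sender and a column for each receiver. An active node can spoil only its own row and its own column. Each receiver may safely tell the failed node every parity check on the part of its column that has arrived. This lets the failed node decide by itself, from an incomplete array, when it has the right answer. Applying parity checks to subshares is an idea of \cite{BGW88} (see \cite{AL17}), and Desmedt and Morozov \cite{DM15} used it to redistribute Shamir shares when fewer than a third of the nodes are active. Here the checks are used to decode at a single node, and the helpers never need to agree on who cheated or who is absent.

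The results are as follows. In Section \ref{sec:generic} we allow $b\le z$ active nodes and require the repair to finish whenever some $d$ honest helpers respond. We prove that a linear scheme can be securely repaired exactly when any $d-b$ shares determine the rest, and that two rounds then give zero error and perfect security. For Shamir's scheme \cite{Sha79} with $b=z$ and $d=n-1-z$, the condition reads $n\ge 3z+2$. For $z\ge2$ this includes values of $n$ at which general asynchronous computation with perfect security is impossible.

The generic decoder searches over sets of helpers. In Section \ref{sec:decoding} we remove the search for Shamir's scheme and its ramp versions. The resulting protocol takes polynomial time and, over a field of size at least $2n$, sends fewer than $3n^2$ field elements.

In Section \ref{sec:bandwidth} we allow a vanishing probability of error, keep perfect security, and use more rounds to reduce the bandwidth for long shares. For a suitable rate-optimal scheme and any $d\ge k+z+b$, the number of symbols sent per repaired symbol tends to
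\begin{equation}\label{eq:gamma}
\gamma=\frac{d\,(d+\rho)}{\rho\, h},\qquad\text{where }\ \rho=d+1-k-z,\quad h=d+1-z .
\end{equation}

Finally, in Section \ref{sec:lower} we prove that over large fields no rate-optimal scheme and no protocol can do better, even if all nodes follow the protocol. For $d=n-1$, write $W=(n-1)/r$ for the least non-secure bandwidth per repaired symbol. Then $\gamma=(W+1)(n-1)/(n-z)$, while the bounds in \cite{HB17} are $(n-1)W/(2(n-z-1))$ and $(W+1)n/(n-z)$. The closest earlier exact results concern private summation. Chor and Kushilevitz \cite{CK93} determined its message complexity, and Sun \cite{Sun26} recently determined its capacity. Summation corresponds to linear repair with $\rho=1$, as in the enrollment protocols surveyed in \cite{LS18}. Those converses use the fact that the traffic of a node determines its input. This fails for $\rho>1$, where the inputs are dependent and a helper uses only part of its share. We replace it with a cut-set inequality that accounts for the traffic passing through a coalition. We also show that at the boundary $d=k+z+b$, insisting on zero error can multiply the bandwidth by a factor of order $n^2$.

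\section{Generic repair with active nodes}\label{sec:generic}
Throughout, $k,z\ge 1$ and entropies are in base $q$. An $(n,k,r,z)$ secret sharing scheme over $\F_q^t$ is a randomized map from a uniform message $\bm m\in(\F_q^t)^k$ to shares $\bm c=(c_1,\dots,c_n)\in(\F_q^t)^n$, such that any $n-r$ shares determine $\bm m$ and any $z$ shares are independent of $\bm m$. It is \emph{linear} if $\bm c$ is an $\F_q$-linear function of $\bm m$ and uniform keys. In that case $\bm c$ is uniform on a linear code $\C$. The failed node is denoted by $e$. For a set $U$ of nodes we write $c_U=(c_i)_{i\in U}$ and $U^+=U\cup\{e\}$.

Any two nodes are joined by private, authenticated, first-in first-out links. A link carries packets, which are nonempty strings over $\F_q$. There are no clocks and there is no broadcast channel. Node $i$ has coins $u_i$, taken from a finite set and independent of $\bm m$, $\bm c$ and the other coins. A node acts at the start and whenever a packet is delivered to it. What it sends depends on its coins, the packets it has received and, unless it is $e$, its share.

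The adversary is computationally unbounded. Before the repair it chooses sets $B\subset A\subset[n]$ with $|A|\le z$. It sees $c_A$ (including $c_e$ if $e\in A$), $u_A$ and all packets delivered to $A$. The nodes in $B$ are \emph{active} and send whatever the adversary chooses. The adversary also sees the sender, receiver and length of every packet, and decides when, and whether, it is delivered. Further failed nodes are thus modeled as nodes whose packets never arrive.

\begin{definition}\label{def:repair}
Let $0\le b\le z$ and $b<d\le n-1$. A \emph{$(d,b)$-secure repair scheme with error $\epsilon$} gives, for each $e$, a protocol with the following properties against every adversary with $|B|\le b$.
\begin{itemize}
\item (Safety) If $e\notin A$, the probability that $e$ outputs a value other than $c_e$ is at most $\epsilon$.
\item (Liveness) If $e\notin A$, and there is a set $D$ of $d$ helpers outside $B$ such that all packets among $D^+$ are eventually delivered, then $e$ outputs a value.
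\item (Security) The view of the adversary is independent of $\bm m$.
\end{itemize}
The \emph{bandwidth} $\Gamma$ is the largest total number of $\F_q$-symbols sent by nodes outside $B$, over all $e$ and all executions with $e\notin A$ and $|B|\le b$.
\end{definition}

The set $D$ is not known to the nodes. The usual asynchronous Byzantine setting is $b=z$, $d=n-1-z$, and the setting of \cite{HB17} corresponds to $b=0$, $d=n-1$.

The construction has the following ingredients. Take a linear scheme with $q\ge 2n$, suppose that $p=d+1-b-z\ge1$, and fix distinct elements $\alpha_1,\dots,\alpha_n,a_1,\dots,a_p$ of $\F_q$. Let $I$ be a set of at least $d$ helpers. Suppose that we have linear maps $w_i:\F_q^t\to\F_q^\beta$ for $i\in I$, and for each $R\subset I$ of size $d-b$ a linear map $\phi_R:(\F_q^\beta)^R\to\F_q^t$, such that
\begin{equation}\label{eq:phi}
\phi_R\big((w_i(c_i))_{i\in R}\big)=c_e\qquad\text{for all }\bm c\in\C .
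\end{equation}
Put $w(\bm c)=(w_i(c_i))_{i\in I}$ and
\[
\K=\{v\in(\F_q^\beta)^I:\ \phi_R(v_R)=0\text{ for all }R\}.
\]
By (\ref{eq:phi}), $w(\bm c)\in\K$ whenever $\bm c\in\C$ and $c_e=0$.

Call an array $Y\in(\F_q^\beta)^{I\times I^+}$ \emph{valid} if it has the form
\begin{equation}\label{eq:valid}
Y_{ij}=f_i(\alpha_j)+g_{ij},
\end{equation}
where each column $(g_{ij})_{i\in I}$ lies in $\K$, each $f_i$ is a polynomial of degree less than $p+z$ with coefficients in $\F_q^\beta$, and there are codewords $\hat{\bm c}^{(1)},\dots,\hat{\bm c}^{(p)}\in\C$ with $f_i(a_l)=w_i(\hat c_i^{(l)})$ for all $i,l$. The \emph{value} of $Y$ is $(\hat c_e^{(1)},\dots,\hat c_e^{(p)})$. The valid arrays form a vector space.

\begin{lemma}\label{lem:value}
For each $R\subset I$ of size $d-b$, the value of a valid array is a linear function of its entries in $R\times R^+$. In particular, the value is well defined.
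\end{lemma}
\begin{proof}
The polynomial $\Phi=\phi_R((f_i)_{i\in R})$ has degree less than $p+z=|R^+|$. Since $\phi_R$ vanishes on $\K$, we have $\Phi(\alpha_j)=\phi_R((Y_{ij})_{i\in R})$ for $j\in R^+$. These values determine $\Phi$ linearly, and $\Phi(a_l)=\hat c_e^{(l)}$ by (\ref{eq:phi}).
\end{proof}

The protocol repairs $p$ instances $\bm c^{(1)},\dots,\bm c^{(p)}$ of the scheme at once. To repair fewer, pad with zero codewords.

\begin{construction}\label{con:main}
\emph{(Two-round repair)}
\begin{itemize}
\item[1)] Each $i\in I$ chooses $f_i$ uniformly among the polynomials of degree less than $p+z$ with $f_i(a_l)=w_i(c_i^{(l)})$ for $l\in[p]$. It sends $f_i(\alpha_j)$ to each $j\in I^+$, and treats its own value as received.
\item[2)] Each $j\in I^+$ keeps the first packet of length $\beta$ that it receives in Step 1 from each $i\in I$. Let $R_j$ be the current set of senders and let $v\in(\F_q^\beta)^{R_j}$ be the vector of their packets. Whenever $R_j$ gains an element, node $j$ reports that element to $e$, together with the further symbols that $e$ needs to know $v$ modulo $\K|_{R_j}$, the projection of $\K$ onto $R_j$.
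\item[3)] Node $e$ forms a partial array $\tilde Y$ whose column $j$ is any representative of the coset reported by $j$. It stops as soon as there is a set $D\subset I$ of size $d$ such that the entries of $\tilde Y$ in $D\times D^+$ are all present and agree with some valid array. It outputs the value of that array, using the first such $D$ in a fixed order.
\end{itemize}
\end{construction}

Step 2 is carried out as follows. The linear functionals that vanish on $\K$ and involve only the coordinates in $R_j$ form a space that grows with $R_j$. Node $j$ extends a basis of this space by a public rule and sends the values of the new basis functionals at $v$. In total it sends at most $\operatorname{codim}\K$ such symbols and at most $|I|$ indices. Malformed reports are ignored. The outcome of Step 3 does not depend on the representatives, since a change of representative is absorbed by the $g_{ij}$ in (\ref{eq:valid}).

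\begin{lemma}\label{lem:true}
Suppose that $e\notin A$. At every moment there is a valid array $Y$ with value $(c_e^{(1)},\dots,c_e^{(p)})$ that agrees with $\tilde Y$ at every present entry $(i,j)$ with $i,j\notin B$.
\end{lemma}
\begin{proof}
For $i\notin B$ use the polynomial $f_i$ of Step 1. For $i\in B$ use any polynomial that node $i$ could have chosen honestly. For $j\notin B$, column $j$ of $\tilde Y$ is the vector received by $j$, as of its latest delivered report, plus the projection of an element of $\K$. Use that element as $(g_{ij})_{i\in I}$. For $j\in B$ use zero.
\end{proof}

\begin{lemma}\label{lem:shift}
Fix an adversary and its coins, with any $B\subset A$. Let $\bm\delta^{(1)},\dots,\bm\delta^{(p)}\in\C$ vanish on $A$. The executions of Construction \ref{con:main} on $(\bm c^{(l)})_l$ and on $(\bm c^{(l)}+\bm\delta^{(l)})_l$ can be coupled so that the adversary has the same view in both. If $e\notin A$, then $e$ stops at the same moment in both, and its two outputs differ by $(\delta_e^{(l)})_l$.
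\end{lemma}
\begin{proof}
Since $|A|\le z$, there are polynomials $\pi_l$ of degree less than $p+z$ that equal $1$ at $a_l$ and vanish at the other $a_{l'}$ and at $\alpha_j$ for all $j\in A$. Put $\bm\delta(y)=\sum_l\pi_l(y)\bm\delta^{(l)}$. Each $\bm\delta(\alpha_j)$ is a codeword, and
\begin{equation}\label{eq:vanish}
\delta_i(\alpha_j)=0\qquad\text{if } i\in A\text{ or } j\in A .
\end{equation}
If helper $i$ chooses $f_i(y)$ in the first execution, let it choose $f_i(y)+w_i(\delta_i(y))$ in the second. This is a bijection between its two sets of choices, and it is the identity for $i\in A$.

We argue by induction on the deliveries. Suppose that the views have been equal so far. Then the nodes in $A$ have sent the same packets and the schedule has been the same. The value that $j$ holds from $i$ is therefore shifted by $w_i(\delta_i(\alpha_j))$. For $i\notin A$ this is the definition of the coupling, and for $i\in A$ it follows from (\ref{eq:vanish}). Again by (\ref{eq:vanish}), the nodes in $A$ receive the same values in Step 1. The indices and lengths of the reports of other nodes depend only on the order of arrival, so they are equal too. It remains to consider the contents of the reports.

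\emph{Case 1: $e\in A$.} Here $\delta_e(\alpha_j)=0$, so the shift $w(\bm\delta(\alpha_j))$ of column $j$ lies in $\K$. The reports are unchanged.

\emph{Case 2: $e\notin A$.} The adversary does not see the reports of nodes outside $A$, so its view is unchanged. Up to the choice of representatives, $\tilde Y$ is shifted by the array $(w_i(\delta_i(\alpha_j)))_{i,j}$. This includes the columns in $A$, where the reports are equal and the shift is zero. The shift is a valid array with value $(\delta_e^{(l)})_l$. Hence the same sets $D$ pass the test of Step 3, and the claim about the outputs follows from Lemma \ref{lem:value}.
\end{proof}

\begin{theorem}\label{thm:two}
With $I=[n]\setminus\{e\}$, Construction \ref{con:main} is a $(d,b)$-secure repair scheme with zero error. For general $I$ the same holds with liveness restricted to sets $D\subset I$. The bandwidth is at most
\begin{equation}\label{eq:bw}
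|I|^2\beta+|I|\operatorname{codim}\K+|I|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $Y$ be the array of Lemma \ref{lem:true}. Suppose that $e$ stops with a set $D$ and a valid array $Y'$. Choose $R\subset D\setminus B$ of size $d-b$. Then $Y'$ and $Y$ agree on $R\times R^+$, so they have the same value by Lemma \ref{lem:value}. This proves safety. If $D\subset I\setminus B$ has size $d$ and all packets among $D^+$ arrive, then the entries in $D\times D^+$ are present and agree with $Y$. This proves liveness.

By Lemma \ref{lem:shift}, the distribution of the view given the codewords depends only on the shares of $A$. These are independent of the messages, which proves security. In (\ref{eq:bw}) the first term counts Step 1 and the other two count Step 2.
\end{proof}

\begin{theorem}\label{thm:iff}
For a linear secret sharing scheme over any finite field, the following are equivalent.
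\begin{itemize}
\item[(i)] Any $d-b$ shares determine all the shares.
\item[(ii)] There is a two-round $(d,b)$-secure repair scheme with zero error.
\item[(iii)] There is a $(d,b)$-secure repair scheme with error less than $1/2$.
\end{itemize}
If (i) holds and $q\ge2n$, the scheme in (ii) can be taken to have bandwidth at most $3(n-1)^2t$.
\end{theorem}
\begin{proof}
Assume (i). Then $d-b>z$, because $z$ shares do not determine the message, and so $p\ge2$. If $q\ge 2n$, take $I=[n]\setminus\{e\}$ and let each $w_i$ be the identity. The maps $\phi_R$ exist by (i), and Theorem \ref{thm:two} gives (ii) with the stated bandwidth. For smaller $q$, run the protocol for the span of $\C$ over an extension field. Condition (i) is a rank condition and is preserved, and Lemma \ref{lem:shift} still applies to the codewords of $\C$. Clearly (ii) implies (iii).

Now suppose that (i) fails, so that some nonzero $\bm\delta\in\C$ vanishes on a set $R$ of size $d-b$. Choose $e$ with $\delta_e\ne0$, a set $D\supset R$ of $d$ helpers, and $A=B=D\setminus R$. The adversary delivers exactly the packets among $D^+$, and each $i\in B$ follows the protocol with the share $c_i+\delta_i$. For node $e$ this is an honest execution on $\bm c+\bm\delta$, which is uniform on $\C$. So $e$ outputs $c_e+\delta_e$ with probability at least $1-\epsilon$, and safety forces $1-\epsilon\le\epsilon$.
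\end{proof}

The last attack only substitutes inputs, so it also defeats a trusted dealer. For linear schemes, dispensing with the dealer therefore costs nothing in resilience. We also note that Lemma \ref{lem:shift} puts no bound on $|B|$ other than $|B|\le z$. If more than $b$ of the colluding nodes turn out to be active, the message remains hidden.

\section{Decoding in polynomial time}\label{sec:decoding}
Step 3 of Construction \ref{con:main} may examine $\binom{n-1}{d}$ sets, and even finding a set $D$ whose entries are all present is a clique problem. For Reed--Solomon shares we avoid this search. Node $e$ looks for a polynomial that vanishes on the missing entries and cancels the errors, and any such polynomial certifies the answer. This adapts the decoder of Welch and Berlekamp \cite{WB86}. Error locators in two variables also appear in \cite{PS94}.

Suppose that $t=1$, $q\ge2n$, and every codeword has the form $c_i=P(\alpha_i)$ with $\deg P<d-b$. This covers Shamir's scheme and its ramp versions whenever $d\ge k+z+b$. Take $I=[n]\setminus\{e\}$, let $w_i$ be the identity, and let $\phi_R$ be Lagrange interpolation at $\alpha_e$. Then
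\begin{equation}\label{eq:K}
\K=\{(g(\alpha_i))_{i\in I}:\ \deg g<d-b,\ g(\alpha_e)=0\}.
\end{equation}
Indeed, the right side is contained in $\K$. Given $v\in\K$, subtract an element of the right side so that $v$ vanishes on a set $R_0$ of size $d-b-1$. For each other $i$, the equation $\phi_{R_0\cup\{i\}}(v_{R_0\cup\{i\}})=0$ then gives $v_i=0$.

Fix $l\in[p]$ and write $a=a_l$ and $s=n-1-d$. Choose interpolation coefficients $\mu_i,\nu_j$ such that
\[
\sum_{i\in I}\mu_i\, g(\alpha_i)=g(\alpha_e)\ \text{ if }\deg g\le n-2,\qquad
\sum_{j\in[n]}\nu_j\, f(\alpha_j)=f(a)\ \text{ if }\deg f\le n-1 .
\]
Let $\mathcal P_m$ be the space of polynomials in $x,y$ of degree at most $m$ in each variable. For an array $Y$, with missing entries read as zero, define
\[
\langle Y,Q\rangle=\sum_{i\in I}\sum_{j\in[n]}\mu_i\nu_j\,Q(\alpha_i,\alpha_j)\,Y_{ij}.
\]

\begin{construction}\label{con:dec}
\emph{(Algebraic decoder)} After each report, node $e$ tries to solve the following linear system for $Q\in\mathcal P_s$ and $\xi\in\F_q$:
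\begin{itemize}
\item[1)] $Q(\alpha_e,a)=1$;
\item[2)] $Q(\alpha_i,\alpha_j)=0$ for every missing entry $(i,j)$ of $\tilde Y$;
\item[3)] $\langle\tilde Y,QE\rangle=\xi\,E(\alpha_e,a)$ for every monomial $E\in\mathcal P_b$.
\end{itemize}
As soon as there is a solution, it outputs $\xi$ as its share of instance $l$.
\end{construction}

\begin{theorem}\label{thm:dec}
For the schemes of this section, Construction \ref{con:main} with Step 3 replaced by Construction \ref{con:dec} is a $(d,b)$-secure repair scheme with zero error. It sends at most $3(n-1)^2$ field elements and uses a number of field operations polynomial in $n$.
\end{theorem}
\begin{proof}
Let $Y$ be the array of Lemma \ref{lem:true}. By (\ref{eq:K}) we can write $Y_{ij}=f_i(\alpha_j)+g_j(\alpha_i)$, where $\deg f_i\le d-b$, $f_i(a)=c_i^{(l)}$, $\deg g_j<d-b$ and $g_j(\alpha_e)=0$. For every $Z\in\mathcal P_{s+b}$,
\begin{align}
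\langle Y,Z\rangle&\stackrel{(a)}{=}\sum_{i\in I}\mu_i Z(\alpha_i,a)\,c_i^{(l)}+\sum_{j\in[n]}\nu_j Z(\alpha_e,\alpha_j)\,g_j(\alpha_e)\nonumber\\
&\stackrel{(b)}{=}Z(\alpha_e,a)\,c_e^{(l)}.\label{eq:pair}
\end{align}
Step (a) uses $\deg\big(Z(\alpha_i,y)f_i(y)\big)\le n-1$ and $\deg\big(Z(x,\alpha_j)g_j(x)\big)\le n-2$. Step (b) uses $g_j(\alpha_e)=0$ and $\deg\big(Z(x,a)P(x)\big)\le n-2$, where $P$ is the polynomial of $\bm c^{(l)}$. For a set $S$ of helpers let
\[
\sigma_S(x,y)=\prod_{i\in S}\frac{(x-\alpha_i)(y-\alpha_i)}{(\alpha_e-\alpha_i)(a-\alpha_i)} .
\]
This polynomial vanishes on the rows and columns indexed by $S$, and $\sigma_S(\alpha_e,a)=1$.

Let $(Q,\xi)$ be any solution. By linearity, condition 3 holds for $E=\sigma_B$. The product $Q\sigma_B$ vanishes at every entry where $\tilde Y$ is missing or differs from $Y$. Hence (\ref{eq:pair}) gives
\[
\xi=\langle\tilde Y,Q\sigma_B\rangle=\langle Y,Q\sigma_B\rangle=c_e^{(l)},
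\]
which proves safety.

For liveness, suppose that all packets among $D^+$ have arrived, where $|D|=d$ and $D\cap B=\emptyset$. The polynomial $Q=\sigma_{I\setminus D}\in\mathcal P_s$ vanishes at all entries outside $D\times D^+$, and $\tilde Y=Y$ on $D\times D^+$. By (\ref{eq:pair}), $(Q,c_e^{(l)})$ is a solution.

The packets are those of Construction \ref{con:main}, so security and bandwidth are unchanged. For each $l$, node $e$ solves at most $n^2$ systems, each with $O(n^2)$ unknowns and equations.
\end{proof}

\section{Reducing the bandwidth}\label{sec:bandwidth}
Construction \ref{con:main} pays for redundancy on every symbol. We now use it only on short hashes. The data is cut into batches, each batch is repaired by $d$ helpers with no redundancy, and the result is tested afterwards. Limiting the damage of a fault to one batch is a standard device \cite{HMP00}, and so is hashing in storage systems \cite{PRR11,BJ20}. Since $e$ cannot tell a slow helper from a silent one, it keeps one request open with every set of $d$ helpers and gives further work only to the sets that complete it.

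Consider a linear \emph{base scheme} over $\F_q^{t_0}$ in which any $d-b$ shares determine all shares. Suppose that for every $e$ and every set $D$ of $d$ helpers, $c_e$ is a linear function of $d\beta$ symbols, with $\beta$ of them computed linearly from each share in $D$. Recall that $h=d+1-z$. Let $q\ge\max(2n,N)$, and store $N$ \emph{batches}, each consisting of $hN$ independent instances of the base scheme. The total share length is $t=hN^2t_0$.

\begin{construction}\label{con:batch}
\emph{(Repair of long shares)} For every set $D$ of $d$ helpers, node $e$ runs a thread that repeats the following steps.
\begin{itemize}
\item[1)] Pick a batch that no thread has picked before. If there is none, pick any unfinished batch.
\item[2)] Regard the batch as $h$ instances of the scheme formed by $N$ copies of the base scheme. Run Construction \ref{con:main} on it with $I=D$ and with $0$ in place of $b$. Let $\tilde c^{(1)},\dots,\tilde c^{(hN)}\in\F_q^{t_0}$ be the result.
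\item[3)] Draw a fresh uniform $\theta\in\F_q$. Run the scheme of Theorem \ref{thm:iff}, with all helpers, on the base codeword $\sum_{l=1}^{hN}\theta^{l-1}\bm c^{(l)}$ formed from the batch.
\item[4)] If the result equals $\sum_l\theta^{l-1}\tilde c^{(l)}$, record the $\tilde c^{(l)}$ and mark the batch finished. Otherwise end this thread.
\end{itemize}
When all batches are finished, $e$ outputs the recorded values.

Node $e$ starts each run in Steps 2 and 3 by sending a request that names the step, the batch, $D$ and, in Step 3, $\theta$. Every packet of the run is labeled with the entire request, and different labels are treated as different runs. A helper joins a run only after receiving its request from $e$, and holds early packets until then. It joins each run at most once.
\end{construction}

The labels matter when $e$ is active. They prevent it from mixing, in one run, subshares computed from different codewords.

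\begin{theorem}\label{thm:batch}
Let $M=\binom{n-1}{d}$. Construction \ref{con:batch} is a $(d,b)$-secure repair scheme with
\[
\epsilon\le\frac{(N+M^2)\,hN}{q},\qquad \Gamma\le(N+M^2)\big(dN(d\beta+t_0)+O(n^3t_0)\big).
\]
\end{theorem}
\begin{proof}
We first count the iterations. At most $N$ of them pick a new batch. When the last new batch is picked, every unfinished batch is the latest pick of some thread, so at most $M$ batches are unfinished. No thread picks the same batch twice. Hence there are at most $N+M^2$ iterations.

In Step 2 there is a single map $\phi_D$, so $\operatorname{codim}\K\le Nt_0$. By (\ref{eq:bw}), this step sends at most $d^2N\beta+dNt_0+d^2$ symbols. Step 3 sends at most $3n^2t_0$ symbols. Each run has $O(n^2)$ packets, with labels of length $O(n)$. This gives the bound on $\Gamma$.

When Step 3 returns a value, it is the true value $\sum_l\theta^{l-1}c_e^{(l)}$. The candidates $\tilde c^{(l)}$ are fixed before $\theta$ is used. If one of them is wrong, the test passes only when $\theta$ is a root of a nonzero polynomial of degree less than $hN$. A union bound gives the bound on $\epsilon$. If $D$ is as in the liveness condition, then both runs in every iteration of its thread end with the correct result. That thread continues until all batches are finished.

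For security, take two stored states whose difference $\bm\delta$ vanishes on $A$. Give each helper independent coins for every possible label. A label determines the linear combinations of codewords on which its run operates, and the same combinations of $\bm\delta$ vanish on $A$. Couple the coins for each label as in Lemma \ref{lem:shift}, and leave the coins of $e$ unchanged. The induction in that lemma applies to all runs together, as long as $e$ issues the same requests in the two executions. If $e\in A$, it does so because the views are equal. If $e\notin A$, each run stops at the same moment in both executions, and both sides of the test in Step 4 are shifted by $\sum_l\theta^{l-1}\delta_e^{(l)}$. The tests have the same outcomes, so the requests are again equal. Thus the distribution of the view depends only on the shares of $A$.
\end{proof}

We apply the theorem to the codes of Ye and Barg \cite[Construction 2, Theorems IV.1 and IV.4 of the arXiv version]{YB17}. For $k'\le d<n'$, $\rho=d+1-k'$ and $q\ge\rho n'$, they construct a linear MDS code of length $n'$ and dimension $k'$ with coordinates in $\F_q^{t_0}$, where $t_0=\rho^{n'}$. Any coordinate can be recovered linearly from any $d$ others, each of which supplies $t_0/\rho$ linearly computed symbols.

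Take $n'=n+k$ and $k'=k+z$. Draw a uniform codeword, and let its last $k$ coordinates be the message and the other $n$ the shares. Any $k+z$ coordinates are independent and determine the codeword, so this is a rate-optimal scheme. If $d\ge k+z+b$, it is a base scheme with $\beta=t_0/\rho$. Letting $N\to\infty$ and $q/N^2\to\infty$ in Theorem \ref{thm:batch}, we obtain
\begin{equation}\label{eq:ach}
\epsilon\to0,\qquad \limsup\frac{\Gamma}{t}\le\frac{d\,(d/\rho+1)}{h}=\gamma .
\end{equation}
This is a statement about long shares. The overhead becomes negligible only when $N$ is large compared with $M^2$, and the number of rounds grows with $N$.

\section{Lower bounds on the bandwidth}\label{sec:lower}
In this section the secret sharing scheme is rate-optimal but need not be linear, and $d\ge k+z$. We begin with a fact that is also used in \cite{HB17}. For disjoint sets $A,S$ of sizes $z,k$,
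\[
kt=I(\bm m;c_S|c_A)=H(c_S|c_A)-H(c_S|\bm m,c_A),
\]
so $H(c_S|c_A)=kt$ and $H(c_S|\bm m,c_A)=0$. It follows that any $k+z$ shares are independent and uniform, that $(\bm m,c_A)$ determines $\bm c$ when $|A|=z$, and that any $k+z$ shares determine $\bm c$.

Fix a $(d,b)$-secure repair scheme with finite bandwidth $\Gamma$, a node $e$ and a set $D$ of $d$ helpers. Consider the following \emph{slotted execution}. All nodes follow the protocol, and only packets among $D^+$ are delivered. The scheduler cycles $\Gamma$ times through the ordered pairs $(i,j)$ of distinct nodes of $D^+$. Each visit is a \emph{slot}, in which it transfers the next waiting symbol from $i$ to $j$, if there is one. A packet is delivered when its last symbol has been transferred. Every cycle that begins with a waiting symbol transfers at least one. So all packets among $D^+$ are delivered, and $e$ produces an output.

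The content $X_\tau$ of slot $\tau$ is either blank, or a symbol with a flag saying whether it ends a packet. It is a function of the sender's initial data and the earlier slots addressed to the sender. Define the \emph{load}
\[
\lambda(i,j)=\sum_{\tau\text{ from }i\text{ to }j}H(X_\tau),\qquad \lambda(F,S)=\sum_{i\in F,\,j\in S}\lambda(i,j),
\]
with $\lambda(i,i)=0$, and let $\Lambda=\lambda(D^+,D^+)$ be the total load. Compare the distribution of $X_\tau$ with the one that gives relative weight $1$ to the blank and $1/(2qn^2)$ to each other value. Gibbs' inequality gives
\[
H(X_\tau)\le\log_q(1+n^{-2})+\Pr[X_\tau\text{ is not blank}]\,\log_q(2qn^2).
\]
There are at most $n^2\Gamma$ slots, and at most $\Gamma$ of them are not blank. Therefore
\begin{equation}\label{eq:load}
\Lambda\le\omega\,\Gamma,\qquad\text{where }\ \omega=1+\log_q(6n^2).
\end{equation}
The factor $\omega$ accounts for information carried by the pattern of the traffic.

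For $U\subset D^+$, let $P_U=(c_{U\setminus\{e\}},u_U)$ be the initial data of $U$ and let $V_U$ be the slots addressed to $U$. The amount that $U$ learns about the shares is
\[
L(U)=I(\bm c;V_U|P_U).
\]
Let $\eta=\epsilon t+H_2(\epsilon)$, where $H_2$ is the binary entropy function in base $q$ and $\epsilon\le1/2$. Then
\begin{align}
L(U)&\ge t-\eta &&\text{if } e\in U,\ |U|=k+z,\label{eq:L1}\\
L(A)&=0 &&\text{if } e\notin A,\ |A|=z,\label{eq:L2}\\
L(A)&\le t &&\text{if } e\in A,\ |A|=z.\label{eq:L3}
\end{align}
For (\ref{eq:L1}), note that $H(c_e|P_U)=t$, while $H(c_e|P_U,V_U)\le\eta$ by Fano's inequality. If $|A|=z$, security gives $I(\bm c;V_A|c_A,u_A)=I(\bm m;V_A|c_A,u_A)=0$. This is (\ref{eq:L2}) when $e\notin A$. When $e\in A$, removing $c_e$ from the conditioning adds at most $H(c_e)=t$, which gives (\ref{eq:L3}).

We would like to apply a cut-set bound after deleting the links of a coalition $A$. This cannot be done directly, since $A$ may relay encrypted data that it does not understand. The next lemma replaces the links from $i$ to $A$ by a single number $o_i$, possibly negative, that serves for all cuts at once. These numbers add up to what $A$ learns. Splitting a transcript among its senders is in the spirit of the interactive communication inequality of Csisz\'ar and Narayan \cite{CN08}.

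\begin{lemma}\label{lem:cut}
Let $A\subset D^+$ and $G=D^+\setminus A$. There are real numbers $(o_i)_{i\in G}$ with $\sum_{i\in G}o_i=L(A)$ such that, for every $F\subset G$,
\begin{equation}\label{eq:cut}
L(D^+\setminus F)\le\lambda(F,G\setminus F)+\sum_{i\in F}o_i .
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ be the sequence of slots from $G$ to $A$, and let $T_{<\tau}$ be its part before slot $\tau$. Order $G$, and let $u_{<i}$ be the coins of the nodes of $G$ that precede $i$. Put
\[
O_i=\sum_{\tau\text{ from }i\text{ to }A}H(X_\tau|T_{<\tau},P_A),\qquad O_i'=I(u_i;T|\bm c,P_A,u_{<i}),\qquad o_i=O_i-O_i' .
\]
By the chain rule, $\sum_iO_i=H(T|P_A)$. Also $\sum_iO_i'=H(T|\bm c,P_A)$, because the shares and all the coins determine $T$. Given $P_A$, the variables $T$ and $V_A$ determine each other. Hence $\sum_io_i=L(A)$.

Let $S=G\setminus F$, and let $X$ be the sequence of slots from $F$ to $S$. Every slot that enters $A\cup S$ from outside belongs to $(T,X)$. So, given $P_{A\cup S}$, the variables $(T,X)$ and $V_{A\cup S}$ determine each other, and
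\begin{align*}
L(A\cup S)&=H(T,X|P_{A\cup S})-H(T,X|\bm c,P_{A\cup S})\\
&\stackrel{(a)}{\le}\lambda(F,S)+\sum_{i\in F}O_i-H(T|\bm c,P_A,u_S)\\
&=\lambda(F,S)+\sum_{i\in F}O_i-\sum_{i\in G}O_i'+I(u_S;T|\bm c,P_A)\\
&\stackrel{(b)}{\le}\lambda(F,S)+\sum_{i\in F}O_i-\sum_{i\in F}O_i' .
\end{align*}
For (a), drop $X$ from the second entropy and expand the first in the order of the slots. A slot from $S$ to $A$ is determined by $P_{A\cup S}$ and the earlier slots of $(T,X)$, so it contributes zero. A slot from $F$ to $A$ contributes at most $H(X_\tau|T_{<\tau},P_A)$. A slot from $F$ to $S$ contributes at most $H(X_\tau)$. For (b), expand $I(u_S;T|\bm c,P_A)$ over $i\in S$ in order. Since $u_i$ is independent of $(\bm c,P_A,u_{<i})$, enlarging the conditioning to all of $u_{<i}$ cannot decrease the term of $i$. That term is therefore at most $O_i'$.
\end{proof}

\begin{theorem}\label{thm:lower}
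For every rate-optimal $(n,k,r,z)$ scheme over $\F_q^t$ and every $d\ge k+z$, a $(d,b)$-secure repair scheme with error $\epsilon\le1/2$ satisfies
\[
\omega\,\Gamma\ \ge\ \gamma t-d^2\eta .
\]
\end{theorem}
\begin{proof}
Let $x$ and $x'$ be the averages of $\lambda(i,e)$ and $\lambda(e,i)$ over $i\in D$. Let $y$ be the average of $\lambda(i,j)$ over ordered pairs of distinct helpers in $D$. Then
\begin{equation}\label{eq:total}
\Lambda=d\,\big(x+x'+(d-1)y\big).
\end{equation}
We apply Lemma \ref{lem:cut} to coalitions of size $z$, for which $|G|=h=k+\rho$.

\emph{Case 1: $e\in A$.} Choose $A$ uniformly among such coalitions, and then a uniform set $F\subset G$ of size $\rho$. The set $D^+\setminus F$ contains $e$ and has size $k+z$. The expectation of $\lambda(F,G\setminus F)$ is $\rho ky$. Given $A$, the expectation of $\sum_{i\in F}o_i$ is $\rho L(A)/h$. By (\ref{eq:L1}), (\ref{eq:L3}) and (\ref{eq:cut}), we get $t-\eta\le\rho ky+\rho t/h$. Since $h-\rho=k$, this implies
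\begin{equation}\label{eq:y}
y\ge\frac{t}{\rho h}-\eta .
\end{equation}

\emph{Case 2: $e\notin A$.} Choose $A$ uniformly among such coalitions. Now $G$ consists of $e$ and $h-1$ helpers. By (\ref{eq:L2}), the numbers $o_i$ of these helpers add up to $-o_e$. Let $F$ be a uniform set of $\rho$ of these helpers, so that $G\setminus F$ consists of $e$ and $k-1$ helpers. By (\ref{eq:L1}) and (\ref{eq:cut}),
\[
t-\eta\le\rho x+\rho(k-1)y-\frac{\rho}{h-1}\,\mathbb E[o_e].
\]
Applying (\ref{eq:cut}) with $F=\{e\}$ instead, and using $L\ge0$, gives $0\le(h-1)x'+\mathbb E[o_e]$. Eliminating $\mathbb E[o_e]$, we obtain
\begin{equation}\label{eq:x}
x+x'+(k-1)y\ge\frac{t}{\rho}-\eta .
\end{equation}

Add $d-k$ times (\ref{eq:y}) to (\ref{eq:x}) and substitute in (\ref{eq:total}):
\[
\Lambda\ge\frac{d\,(h+d-k)}{\rho h}\,t-d(d-k+1)\eta\ \ge\ \gamma t-d^2\eta .
\]
The theorem follows from (\ref{eq:load}).
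\end{proof}

\begin{theorem}\label{thm:exact}
Let $k,z\ge1$, $0\le b\le z$ and $k+z+b\le d\le n-1$. Consider all sequences of rate-optimal $(n,k,n-k-z,z)$ schemes with $(d,b)$-secure repair schemes in which $q\to\infty$ and $\epsilon\to0$, the share length $t$ being arbitrary. The least possible value of $\liminf\Gamma/t$ is
\[
\gamma=\frac{d\,(2d+1-k-z)}{(d+1-k-z)(d+1-z)} .
\]
\end{theorem}
\begin{proof}
Along such a sequence $\omega\to1$ and $\eta/t\to0$, so Theorem \ref{thm:lower} gives $\liminf\Gamma/t\ge\gamma$. Equality is attained by (\ref{eq:ach}).
\end{proof}

By Theorem \ref{thm:iff}, the range $d\ge k+z+b$ is exactly the range in which linear rate-optimal schemes can be repaired at all.

The proof of Theorem \ref{thm:lower} also applies to the model of \cite{HB17}, for protocols with a fixed order of transmissions and fixed lengths. Take the transmissions themselves as the slots. Then $\Lambda\le\Gamma$ and $\eta=0$, so over every field
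\[
\frac{\Gamma}{t}\ge\frac{(n-1)(n+r-1)}{r(n-z)} .
\]
Over a large enough field, equality is attained by running Construction \ref{con:main} on the Ye--Barg scheme with $b=0$ and $d=n-1$, and letting each node wait for its whole column so that no indices are sent. This is essentially the protocol of \cite{HB17}, which is therefore exactly optimal in that model when it is used with such a code.

Our last result concerns zero error. Its proof uses a replay attack, followed by an averaging step like the one in \cite{Sun26}. Damg{\aa}rd and Schwartzbach \cite{DSch20} proved a related lower bound for general computation with perfect security.

\begin{theorem}\label{thm:zero}
For every rate-optimal scheme over $\F_q^t$ and $d=k+z+b$, a $(d,b)$-secure repair scheme with zero error satisfies
\[
\omega\,\Gamma\ge\frac{d(d+1)}{k+1}\,t .
\]
\end{theorem}
\begin{proof}
Let $B\subset D$ have size $b$, and let $R=D\setminus B$, so that $|R|=k+z$. We claim that in the slotted execution, for each $i\in R$, the slots between $i$ and $R^+$ in both directions determine $c_i$.

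Suppose that two outcomes of positive probability, with shares $\bm c$ and $\bm c'$, agree on these slots but have $c_i\ne c_i'$. Since $c_R$ is uniform, there is a share vector $\hat{\bm c}$ of positive probability that agrees with $\bm c'$ at $i$ and with $\bm c$ on $R\setminus\{i\}$. The $k+z$ shares indexed by $R^+\setminus\{i\}$ determine the share of $i$, so $\hat c_e\ne c_e$. Let the nodes in $B$ be active. In the original slots, they replay to $i$ their packets from the second outcome, and to all other nodes their packets from the first. With positive probability the shares are $\hat{\bm c}$, node $i$ has its coins from the second outcome, and the other nodes of $R^+$ have their coins from the first. By induction on the slots, $i$ then behaves as in the second outcome and the rest of $R^+$ behaves as in the first. So $e$ outputs $c_e\ne\hat c_e$, contradicting zero error. This proves the claim.

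Now let $S\subset D^+$ have size $k+1$. Split $D^+\setminus S$ into a set $B$ of $b$ helpers and a set $A$ of $z$ nodes. Then $R^+=A\cup S$. The slots sent or received by $A$ are functions of $(c_A,u_A,V_A)$. By the claim, this triple and the slots within $S$ together determine $c_R$, and hence $\bm m$. By security,
\[
\lambda(S,S)\ge H(\bm m|c_A,u_A,V_A)=kt .
\]
A given ordered pair of distinct nodes lies in a uniform $S$ with probability $k(k+1)/(d(d+1))$. Averaging over $S$ gives $\Lambda\ge d(d+1)t/(k+1)$, and (\ref{eq:load}) completes the proof.
\end{proof}

For example, take a threshold scheme at optimal resilience: $k=1$, $b=z$, $n=3z+2$ and $d=2z+1$. If $q\ge2n$ then $\omega\le4$, so zero-error repair needs $\Gamma/t\ge(2z+1)(z+1)/4$, for any share length and any number of rounds. The two-round protocol of Theorem \ref{thm:dec} is within a constant factor of this bound. With vanishing error, the optimum for the same parameters is
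\[
\gamma=\frac{(2z+1)(3z+2)}{(z+1)(z+2)}<6 .
\]

\section{Concluding Remarks}
Every linear secret sharing scheme that a trusted dealer could repair against active and unresponsive nodes can be repaired without the dealer, in two rounds and with perfect security. For rate-optimal schemes with $d\ge k+z+b$ we determined the least bandwidth in the limit of large fields and vanishing error. It depends on how many helpers are guaranteed to respond, and not on how many of the others lie.

Three questions remain. We have not determined the exact zero-error bandwidth for $b\ge1$. Construction \ref{con:batch} uses $\binom{n-1}{d}$ threads, and we do not know whether $\gamma$ can be approached with an overhead polynomial in $n$. Finally, our lower bounds concern rate-optimal schemes. Lemma \ref{lem:cut} itself assumes nothing about the distribution of the shares, so it may also be useful for schemes that store more.

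\end{document}
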